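# How Many Breakings Does Rank Aggregation Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we ask how many breakings must be fixed in advance for the Generalized Method-of-Moments (GMM) to compete with maximum likelihood under the Plackett-Luce model, whatever the ground truth. We keep the moment conditions of several breakings separate, and measure the worst-case fraction of the Fisher information that they retain. For $m$ alternatives and $r$ weighted breakings, we show that the best possible fraction is $\Theta(\min\{1,r/\log m\})$. It is attained by the full breaking together with breakings whose weights grow geometrically down the ranking. Thus $\Theta(\log m)$ breakings are necessary and sufficient to come within a constant factor of the Cramér-Rao bound. Without weights, polynomially many are needed.

## 1 Introduction

In rank aggregation, many agents each rank a set of alternatives, and we wish to estimate the strength of every alternative. A common approach is to reduce the rankings to a table of pairwise counts. Such a table can be built in one pass, tables from different sites can be added, and the rankings can then be discarded.

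Azari Soufiani, Chen, Parkes and Xia [1] developed this approach for the Plackett-Luce model (PL). They defined a *breaking* as a graph over positions that specifies which comparisons are counted, and proved that unions of *position-$k$ breakings* give consistent GMMs. Later work showed that these unions, and their weighted versions, are the only consistent choices [2, 15]. Each of these estimators uses one breaking, and hence one table.

GMM, however, accepts any number of moment conditions, so breakings need not be merged. This raises a question that appears not to have been studied: *how much is each additional breaking worth, and how many are enough?*

**Our Contributions.** We define the *efficiency* of a family of breakings as the fraction of the Fisher information carried by its moment conditions, minimized over all ground truths and all directions. We determine the tradeoff between the size of the family and its efficiency, up to absolute constants.

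- For every $m$ and $r$, an explicit family of $r$ weighted breakings has efficiency $\Omega(\min\{1,r/\log m\})$.
- No family of $r$ weighted breakings has efficiency above $\pi^2r/(H_m-1)$, where $H_m$ is the $m$th harmonic number.
- For unweighted breakings, as in [1], constant efficiency requires $r=m^{\Omega(1)}$.

The closest earlier guarantees are those of Hajek et al. [7] for the full breaking and of Khetan and Oh [11] for a weighted breaking. They hold in finite samples and for more general data than ours. However, their gap to the Cramér-Rao bound grows exponentially in the range of the log-parameters. Han and Xu [8] also assume a bounded range. Goswami [6] compares the Fisher information with a pairwise Laplacian at every range, up to a factor $m-1$. Our bounds are asymptotic in the number of agents and uniform in both $m$ and the ground truth. The spectral methods of [4, 12] match the maximum likelihood estimator (MLE), but they return to the individual rankings after computing a first estimate.

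Technically, we borrow several ideas. Geometric weights are suggested by approximations of $1/x$ by sums of exponentials [3]. Our hard instances are two-sample problems, in which breakings become weighted log-rank statistics [14]. Rank bounds for Hankel matrices are a classical obstruction to short exponential sums (see [13] for a recent use). We average such a bound over all cuts of the ranking, which makes it apply to arbitrary weights.

## 2 Preliminaries

Let $\{c_1,\dots,c_m\}$ be the alternatives, where $m\ge2$, and let $D$ consist of $n$ independent full rankings. PL has positive parameters $\vec\gamma=(\gamma_1,\dots,\gamma_m)$ that sum to one. For a ranking $d$, let $d_k$ be the index of the alternative in position $k$. Let $S_k=\{d_k,\dots,d_m\}$ and $Z_k=\sum_{j\in S_k}\gamma_j$. Then
$$\Pr(d\mid\vec\gamma)=\prod_{k=1}^{m-1}\frac{\gamma_{d_k}}{Z_k}.$$

Let $\ell(d)\in\mathbb R^m$ be the gradient of the log-likelihood with respect to $\log\vec\gamma$, and write $\ell_v=v^T\ell$. The Fisher information is $I=E[\ell\ell^T]$. We write $I(v)=v^TIv$, which is positive unless $v$ is constant. A *contrast* is a quantity $u^T\log\vec\gamma$ with $u\ne0$ and $\sum_iu_i=0$. The MLE estimates it with asymptotic variance $u^TI^+u$, where $I^+$ is the pseudoinverse.

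By a *breaking* we mean a weighted union of position-$k$ breakings. It is given by a function $w:\{1,\dots,m-1\}\to[0,\infty)$: each comparison between position $k$ and a lower position has weight $w(k)$. The breaking is *unweighted* if $w$ takes values in $\{0,1\}$. For any real function $w$, let
$$X^w_{ij}(d)=\begin{cases}w(\mathrm{Pos}(c_i,d))&\text{if }c_i\succ_dc_j,\\0&\text{otherwise,}\end{cases}\qquad g^w_{ij}(d,\vec\gamma)=X^w_{ij}(d)\gamma_j-X^w_{ji}(d)\gamma_i .$$
At the ground truth, $E[g^w_{ij}]=0$. These are the balance equations of [1, Theorem 3]. Replacing $d$ by $D$ denotes an average over the data.

**Example 1.** The full breaking is $w\equiv1$, and the top-$k$ breaking is the indicator of $\{1,\dots,k\}$. The GMM of [1] solves $\sum_jg^w_{ij}(D,\vec\gamma)=0$ for all $i$.

**Example 2.** The pairwise likelihood estimators of [7, 11, 15] have first-order conditions of the form $\sum_j\alpha_{ij}g^w_{ij}(D,\vec\gamma)/(\gamma_i+\gamma_j)=0$. Khetan and Oh use $w(k)=1/(m-k)$.

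## 3 Generalized Method-of-Moments with Several Breakings

We begin with an example of what one breaking misses.

**Example 3.** Suppose that $k$ alternatives are equally strong and the others are equally, and much, weaker. A weak alternative occasionally appears in a position $p\le k$. Every such event is equally informative about the gap between the groups, but it produces $k+1-p$ upsets. The right weight for position $p$ is therefore $1/(k+1-p)$. This weight has a pole whose location depends on the unknown $k$.

**Definition 1.** Let $\mathcal G=\{w_1,\dots,w_r\}$ be a family of breakings. Let $g(d,\vec\gamma)$ be the vector of all $g^w_{ij}(d,\vec\gamma)$ with $w\in\mathcal G$ and $i<j$. Let $\Pi$ be the orthogonal projection onto the span of these functions of $d$, in $L^2(\Pr(\cdot\mid\vec\gamma))$. We define
$$J(v)=v^TJv=E[(\Pi\ell_v)^2],\qquad \mathrm{Eff}(\mathcal G)=\inf_{\vec\gamma}\ \inf_{v\text{ nonconstant}}\frac{J(v)}{I(v)} .$$

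The following algorithm is Hansen's optimal two-step weighting [9], written as a linear system.

> **Algorithm 1.**
> **Input:** A family $\mathcal G$ that contains the full breaking, and data $D$.
> **Output:** An estimate of $\vec\gamma$.
> 1. Compute the table $X^w(D)$ for each $w\in\mathcal G$.
> 2. Compute $\tilde\gamma$ by the GMM of [1] with the full breaking.
> 3. Compute $A^*(\tilde\gamma)=E[\ell g^T]\,E[gg^T]^+$ under PL with parameters $\tilde\gamma$.
> 4. Return the solution of $A^*(\tilde\gamma)\,g(D,\vec\gamma)=0$ with $\sum_i\gamma_i=1$.

More generally, a *GMM on $\mathcal G$* is any consistent estimator $\hat\gamma$ that solves $A_n\,g(D,\hat\gamma)=0$ with probability tending to one. The matrices $A_n$ may depend on the data in any way, provided they converge in probability to a matrix $A$ for which $A\,E[g\ell^T]$ has rank $m-1$. This includes Examples 1 and 2. Efficiency has the usual meaning for these estimators. All proofs are in the supplementary materials.

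**Proposition 1.**

1. *For any $\eta>\mathrm{Eff}(\mathcal G)$, there are a ground truth and a contrast for which every GMM on $\mathcal G$ has at least $1/\eta$ times the asymptotic variance of the MLE.*
2. *If $\mathcal G$ contains the full breaking and $\mathrm{Eff}(\mathcal G)>0$, then for every ground truth and every contrast, Algorithm 1 has at most $1/\mathrm{Eff}(\mathcal G)$ times the asymptotic variance of the MLE.*

### 3.1 Geometric Breakings

**Definition 2.** For $r\ge1$, let $L=\lceil(\log_2m)/r\rceil$. The *geometric family* $\mathcal G_r$ consists of $w_p(k)=e^{\mu_pk}$ for $1\le p\le r$, where
$$\mu_p=2^{-pL}/16\quad\text{for }p<r,\qquad\mu_r=0 .$$
In particular, $w_r$ is the full breaking.

**Theorem 1.** *There is an absolute constant $c_0>0$ such that for all $m\ge2$ and $r\ge1$,*
$$\mathrm{Eff}(\mathcal G_r)\ \ge\ \frac{c_0}{\lceil(\log_2m)/r\rceil}.$$

Intuitively, shifting a geometric weight only multiplies it by a constant. One geometric breaking therefore serves every location of the pole in Example 3, at one distance from that pole. There are about $\log_2m$ dyadic distances to cover. The work lies in proving this for an arbitrary ground truth, where groups of different strengths overlap and their boundaries are random.

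### 3.2 Lower Bounds on the Number of Breakings

No other choice of weights does better than the geometric one by more than a constant factor.

**Theorem 2.** *Every family $\mathcal G$ of $r$ breakings satisfies $\mathrm{Eff}(\mathcal G)\le\pi^2r/(H_m-1)$.*

**Corollary 1.** *The largest efficiency of a family of at most $r$ breakings is $\Theta(\min\{1,r/\log m\})$, with absolute constants.*

For $r=1$, this says that no fixed weighting improves the worst-case order of the full breaking. For larger $r$, weights become essential.

**Theorem 3.** *There is an absolute constant $C$ such that every family $\mathcal G$ of $r$ unweighted breakings satisfies*
$$\mathrm{Eff}(\mathcal G)\le C\,\frac{\log(2+r\log m)}{\log m}.$$

Efficiency depends only on the span of the family and increases with it. The $m-1$ position-$k$ breakings span all weights, so we have the following corollary.

**Corollary 2.** *Fix $0<\eta\le c_0$ and let $m\to\infty$. The least number of breakings with efficiency at least $\eta$ is $\Theta(\log m)$. The least number of unweighted breakings is between $m^{\Omega(1)}$ and $m-1$.*

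### 3.3 Complexity

Step 1 of Algorithm 1 makes one pass over the data, uses $O(rm^2n)$ arithmetic operations, and stores $O(rm^2)$ real numbers. The other steps use only these tables, so their number of operations does not depend on $n$. By Theorem 1, a fixed additive summary of $O(m^2\log m)$ real numbers suffices to estimate every contrast within a constant factor of the Cramér-Rao bound, at every ground truth.

## 4 Future Work

The constant $c_0$ given by our proof is very small, and it would be useful to know the true one. We have not studied finite samples or the fastest implementation of Step 3. Theorems 2 and 3 concern GMMs built on the balance equations. We do not know whether moment conditions that are nonlinear in $\vec\gamma$ can reach constant efficiency with fewer tables.

---

# Supplementary Materials

## A Proofs

We write $x\lesssim y$ if $x\le Cy$ for an absolute constant $C$. Let $U$ be the linear span of the family. Since $g^w_{ij}$ is linear in $w$, it lies in the range of $\Pi$ for every $w\in U$. Rescaling $\vec\gamma$ changes neither $I$ nor $J$. Let
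$$a_{ij}=\gamma_i+\gamma_j,\qquad\Delta_{ij}=\gamma_i\gamma_j(v_i-v_j)^2,$$
and let $K_{ij}$ be the position of the higher ranked of $c_i$ and $c_j$. We write $a$ for $a_{ij}$ when the pair is clear.

Both of the following are sums of martingale differences:
$$\ell_v=\sum_{k<m}\Big(v_{d_k}-\sum_{j\in S_k}\frac{\gamma_jv_j}{Z_k}\Big),\qquad g^w_{ij}=\sum_{k<m}w(k)\mathbf 1_{i,j\in S_k}\big(\gamma_j\mathbf 1_{d_k=i}-\gamma_i\mathbf 1_{d_k=j}\big).$$
Since $\Pr(K_{ij}=k)=E[\mathbf 1_{i,j\in S_k}\,a/Z_k]$, we obtain
$$E[X^w_{ij}]=\frac{\gamma_i}{a}E[w(K_{ij})],\qquad E[g^w_{ij}\ell_v]=\frac{\gamma_i\gamma_j(v_i-v_j)}{a}E[w(K_{ij})].\tag{1}$$

We also use the standard representation of PL by independent exponential times $T_i$ with rates $\gamma_i$, ranked in increasing order. Let $S(s)=\{i:T_i>s\}$. Given the ranking, the process $S(s)$ stays at $S_k$ for an expected time $1/Z_k$. Hence, for any set function $\phi$ with $\phi(\emptyset)=0$,
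$$E\sum_{k=1}^m\frac{\phi(S_k)}{Z_k}=\int_0^\infty E[\phi(S(s))]\,ds.\tag{2}$$

### A.1 Proof of Proposition 1

Let $\vec\gamma$ be the ground truth, let $\Gamma=E[g\ell^T]$, and let $\delta_i=\hat\gamma_i/\gamma_i-1$. By (1), the law of large numbers, and the linearity of $g$ in the parameters,
$$g(D,\hat\gamma)=g(D,\vec\gamma)-(\Gamma+o_p(1))\delta .$$
The kernel of $A\Gamma$ consists of the constant vectors. So $A\Gamma$ is injective on the hyperplane $\{\delta:\vec\gamma^T\delta=0\}$. It follows that $\delta=Y g(D,\vec\gamma)+o_p(n^{-1/2})$ for a matrix $Y$ such that $Y\Gamma$ is the identity on this hyperplane. The contrast $u$ thus has asymptotic variance $E[\psi^2]$, where $\psi=u^TYg$. Moreover, $E[\psi\ell_v]=u^Tv$ for every $v$.

For part 1, choose $\vec\gamma$ and a nonconstant $v$ with $J(v)\le\eta I(v)$, and let $u=Iv$. The MLE has asymptotic variance $I(v)$. On the other hand,
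$$I(v)^2=E[\psi\,\Pi\ell_v]^2\le E[\psi^2]\,J(v),$$
so $E[\psi^2]\ge I(v)/\eta$.

For part 2, we first check that $A^*$ is continuous. It suffices to show that the rank of $E[gg^T]$ does not depend on $\vec\gamma$. Suppose that $\sum_{i<j}g^{w_{ij}}_{ij}=0$ with $w_{ij}\in U$, and put $w_{ji}=-w_{ij}$. This holds exactly when each martingale difference vanishes, that is, when
$$\sum_{j\in S\setminus\{i\}}w_{ij}(k)\gamma_j=0\qquad\text{whenever } i\in S\text{ and }|S|=m-k+1.$$
For $k\ge2$, varying $S$ forces $w_{ij}(k)=0$. If $U$ does not contain the indicator of position 1, the only solution is zero. Otherwise the solutions correspond to the antisymmetric matrices that annihilate $\vec\gamma$, which form a space of dimension $\binom{m-1}2$. In both cases the rank is constant.

Now $\tilde\gamma$ is consistent [1, Corollary 3], so $A^*(\tilde\gamma)\to A^*(\vec\gamma)$ in probability. We have $A^*g=\Pi\ell$ and $A^*\Gamma=J$, which has rank $m-1$. The rows of $A^*$ sum to zero. After deleting one row, Step 4 is therefore a square linear system, and it converges to a nonsingular system with solution $\vec\gamma$. So Algorithm 1 is a GMM on $\mathcal G$, with $\psi=u^TJ^+\Pi\ell$. Its asymptotic variance is $u^TJ^+u\le u^TI^+u/\mathrm{Eff}(\mathcal G)$. $\square$

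### A.2 Proof of Theorem 1

Fix $\vec\gamma$ and a nonconstant $v$. For $x>0$ and $s\ge0$, let
$$B_x(s)=\sum_{l=1}^me^{-\gamma_ls}\min\{1,\gamma_l/x\}.$$
This is nonincreasing in $s$ and in $x$, while $xB_x(s)$ is nondecreasing in $x$.

We use three lemmas. The first bounds the Fisher information by a sum over pairs. The second builds weights for each pair. The third limits the overlap between different pairs.

**Lemma 1.** *We have $I(v)\lesssim\int_0^\infty R(s)\,ds$, where*
$$R(s)=\sum_{i<j}\frac{\Delta_{ij}\,e^{-as}}{a\,(B_a(s)+1+as)}.$$

*Proof.* Let $V(\emptyset)=0$, and for nonempty $S$ let
$$V(S)=\min_x\sum_{i\in S}\gamma_i(v_i-x)^2=\frac{\sum_{i<j\in S}\Delta_{ij}}{\sum_{i\in S}\gamma_i}.$$
The $k$th martingale difference of $\ell_v$ has conditional variance $V(S_k)/Z_k$. By (2), $I(v)=\int_0^\infty E[V(S(s))]\,ds$.

Fix $\tau>0$. We first discard an exceptional set of times, in the manner of Borel's growth lemma. For integers $q\ge0$, let
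$$\kappa_q(s)=\sum_{l:\ \gamma_l\tau>16\cdot2^q}e^{-\gamma_ls}.$$
Call $s$ *bad* if $2^{q-1}<\kappa_q(s)\le2^{q+1}$ for some $q$. Unless $\kappa_q\equiv0$, its logarithm decreases at rate at least $16\cdot2^q/\tau$. The bad times therefore have measure at most $\sum_q\tau\ln4/(16\cdot2^q)<\tau/4$.

We claim that for every $s\in[\tau/2,\tau]$ that is not bad,
$$E[V(S(2\tau))]\le274\,R(s).\tag{3}$$
Given the claim, $\frac\tau4E[V(S(2\tau))]\le274\int_{\tau/2}^\tau R(s)\,ds$. Dividing by $\tau$ and integrating over $\tau>0$ proves the lemma.

To prove (3), let $z>0$ solve $B_z(s)=1+z\tau$, and let $z=0$ if there is no solution. In both cases $B_x(s)\le1+x\tau$ for all $x>z$. Let $\Lambda=\{l:\gamma_l\le z\}$. For every $S$,
$$V(S)\le V(S\cap\Lambda)+\sum_{i<j\in S,\ \{i,j\}\not\subseteq\Lambda}\frac{\Delta_{ij}}{a_{ij}}.$$
Each pair in the last sum has $a>z$, so $B_a(s)+1+as\le2(1+a\tau)\le2e^{a\tau}$. The pair lies in $S(2\tau)$ with probability $e^{-2a\tau}\le e^{-as}e^{-a\tau}$. Hence, at $S=S(2\tau)$, the last sum has expectation at most $2R(s)$.

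It remains to bound $E[V(S(2\tau)\cap\Lambda)]$ when $z>0$. Let $y=1+z\tau=B_z(s)$, and choose $q$ with $2^q\le y<2^{q+1}$. Every index counted by $\kappa_q$ has $\gamma_l>z$, so $\kappa_q(s)\le y$. Since $s$ is not bad, $\kappa_q(s)\le y/2$. Therefore the numbers
$$e^{-\gamma_js}\,\frac{\gamma_j}{z_j},\qquad\text{where }z_j=\max\{z,\gamma_j\},$$
sum to at least $y/2$ over $\Lambda'=\{j:\gamma_j\tau\le16\cdot2^q\}$. We average the inequality $V(S\cap\Lambda)\le\sum_{i\in S\cap\Lambda}\gamma_i(v_i-v_j)^2$ over $j\in\Lambda'$, with these numbers as weights. Using $\Pr(i\in S(2\tau))\le e^{-\gamma_is}$, we get
$$E[V(S(2\tau)\cap\Lambda)]\le\sum_{i\in\Lambda,\ j\in\Lambda'}\frac{2\Delta_{ij}e^{-as}}{y\,z_j}.$$
Here $a\le2z_j$ and $z_j\tau\le16y$. Thus $aB_a(s)\le2z_jB_{2z_j}(s)\le2z_jy$, and $a(1+as)\le66z_jy$. Each term is at most 136 times the corresponding term of $R(s)$, and each pair occurs at most twice. This proves (3). $\square$

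For a pair $\{i,j\}$, let $N_{ij}(s)$ be the number of $l\notin\{i,j\}$ with $T_l\le s$. For integers $t\ge0$, let
$$b_{ij}(t)=\sum_{l\ne i,j}e^{-\gamma_lt/a}\big(1-e^{-\gamma_l/a}\big),\qquad\beta_{ij}(t)=\max\{b_{ij}(t),\,1+t\}.$$
We drop the subscripts when the pair is clear. Since $\frac12\min\{1,x\}\le1-e^{-x}\le\min\{1,x\}$,
$$b(t)\le B_a(t/a)\le2b(t)+2\le4\beta(t).\tag{4}$$

**Lemma 2.** *For each pair there is an integer $t_0\ge0$ with the following properties.*

1. *We have $\sum_{t\le t_0}1/\beta(t)\le2$, and*
$$\int_0^\infty\frac{e^{-as}\,ds}{a(B_a(s)+1+as)}\lesssim\sum_{t\le t_0}\frac{e^{-t}}{a^2\beta(t)}.$$
2. *For each $t\le t_0$ there are an integer $u_t\ge0$ with $t-L\le u_t\le t$, and a positive multiple $F_t$ of a member of $\mathcal G_r$, such that $E[F_t(K)]\ge e^{-u_t}$ and*
$$e^{-\theta(as-u_t)}\,\|F_t(1+N(s))\|_2\lesssim e^{-|as-u_t|/4}\qquad\text{for all }s\ge0,\ \theta\in[\tfrac12,1].$$

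*Proof.* Say that $\beta$ *halves at $t$* if $\beta(t+1)\le\beta(t)/2$. This forces $\beta(t)=b(t)$ and $b(t+1)\le b(t)/2$. The function $b$ is log-convex, so if $t\ge1$ it also forces $\beta(t)=b(t)\le b(t-1)/2\le\beta(t-1)/2$. Since $\beta\ge1$, there is a $t_0$ such that $\beta$ halves exactly at $0,\dots,t_0-1$. This gives $\sum_{t\le t_0}1/\beta(t)\le2$.

From $t_0$ on, the terms $e^{-t}/\beta(t)$ decrease with ratio at most $2/e$. So their sum over all $t$ is at most four times their sum over $t\le t_0$. For $as\in[t,t+1]$, (4) gives $B_a(s)+1+as\ge\beta(t+1)/2$. Part 1 follows.

For part 2, fix $t\le t_0$. We have $\beta(t)\le\beta(0)\le m\le2^{rL}$. Let $p\in\{1,\dots,r\}$ be least with $\beta(t)\le2^{pL}$, and let $u=u_t$ be least with $\beta(u)\le2^{pL}$. Then $u\le t$. Also $2^{pL}\ge\beta(u)\ge2^{t-u}\beta(t)\ge2^{t-u}2^{(p-1)L}$, so $t-u\le L$. Let
$$M(x)=E[N(x/a)],\qquad F_t(k)=\exp\big(\mu_p(k-1-M(u))\big).$$
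We have $K=1+N(T)$, where $T=\min\{T_i,T_j\}$ is exponential with rate $a$ and independent of $N$. Restricting to $T>u/a$ and applying Jensen's inequality gives $E[F_t(K)]\ge e^{-u}$.

Next let $\lambda=2\mu_p$, so that $\lambda\beta(u)\le1/8$. For an integer $x\ge0$, we have $M(x+1)-M(x)=b(x)$. The variable $N(x/a)$ is a sum of independent Bernoulli variables. Its variance is at most $x\,b(x)$, because $1-e^{-xy}\le x(1-e^{-y})$ for $y\ge0$. Since $e^y\le1+y+y^2$ on $[-1,1]$,
$$\ln\|F_t(1+N(x/a))\|_2^2\le\lambda(M(x)-M(u))+\lambda^2x\,b(x).\tag{5}$$

If $x\ge u$, we use $\lambda b(x)\le\lambda b(u)\le1/8$ and $\lambda x\le(x-u+1)/8$. The right side of (5) is then at most $(x-u)/4+1$.

If $x<u$, then $\beta(u-1)>2^{pL}$. Hence $p<r$, $\lambda=2^{-pL}/8$, and $\lambda b(x)=\lambda\beta(x)\ge2^{u-1-x}/8$. Also $M(u)-M(x)\ge b(x)$ and $\lambda x\le1/8$. The right side of (5) is then at most $-\frac78\lambda b(x)\le-2^{u-x}/20$.

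Together these give
$$\|F_t(1+N(x/a))\|_2\lesssim\min\{e^{(x-u)/8},\,e^{2(x-u)}\}.$$
The left side is nondecreasing in $x$, so rounding up extends the bound to all real $x\ge0$. Multiplying by $e^{-\theta(x-u)}$ proves part 2. $\square$

**Lemma 3.** *For any $x_0>0$ and any interval $O\subseteq[0,\infty)$,*
$$\int_O\ \sum_{j:\ \gamma_j\ge x_0}\frac{e^{-\gamma_js}}{B_{\gamma_j}(s)}\,ds\lesssim|O|+\frac1{x_0}.$$

*Proof.* For $q\ge0$, let $y_q(s)$ be the sum of $e^{-\gamma_js}$ over the class of $j$ with $2^qx_0\le\gamma_j<2^{q+1}x_0$. We ignore empty classes. Let
$$\sigma_q=\frac{y_q}{\sum_{q'}y_{q'}\min\{1,2^{q'-q}\}}\le1,\qquad\sigma=\sum_q\sigma_q .$$
The integrand is at most $2\sigma$.

For $q'\ge q+2$, put $\rho=y_{q'}/y_q$ and $\epsilon=2^{q-q'}$. Then $\sigma_q\le1/(1+\rho)$ and $\sigma_{q'}\le\rho/(\rho+\epsilon)$. Moreover, $\ln\rho$ decreases in $s$ at rate at least $2^{q'-1}x_0$. Changing variables gives
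$$\int_0^\infty\sigma_q\sigma_{q'}\,ds\le\frac{2^{1-q'}}{x_0}\int_0^\infty\frac{d\rho}{(1+\rho)(\rho+\epsilon)}=\frac{2^{1-q'}}{x_0}\cdot\frac{\ln(1/\epsilon)}{1-\epsilon}\le\frac{2^{1-q'}(q'-q)}{x_0}.$$
These bounds sum to at most $6/x_0$. Finally,
$$4\sigma-4\le\sigma^2\le3\sigma+2\sum_{q'\ge q+2}\sigma_q\sigma_{q'},$$
so $\int_O\sigma\,ds\le4|O|+12/x_0$. $\square$

We also need Carleson's embedding theorem [5, Chapter I, Theorem 5.6]. Let $P_y(x)=y/(\pi(x^2+y^2))$. Suppose that a positive measure $\nu$ on $\mathbb R\times(0,\infty)$ satisfies $\nu(O\times(0,|O|])\le C_\nu|O|$ for every interval $O$. Then for all $\varphi\in L^2(\mathbb R)$,
$$\int|(P_y*\varphi)(x)|^2\,d\nu(x,y)\lesssim C_\nu\|\varphi\|_{L^2(\mathbb R)}^2.\tag{6}$$

**A test function.** For each pair, take the objects of Lemma 2 and define
$$\omega_{ij}=\omega_{ji}=\sum_{t\le t_0}\frac{e^{-(t-u_t)}}{a\,\beta(t)}F_t\in U.$$
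This function of the position is positive and nondecreasing. Let
$$f=\sum_{i<j}(v_i-v_j)\,g^{\omega_{ij}}_{ij},\qquad Q=\sum_{i<j}\Delta_{ij}\sum_{t\le t_0}\frac{e^{-t}}{a^2\beta(t)}.$$
By (1) and Lemmas 1 and 2,
$$E[f\ell_v]\ge Q\gtrsim I(v).$$
We will show that $E[f^2]\lesssim LQ$. Since $f$ lies in the range of $\Pi$, this gives
$$J(v)\ge\frac{E[f\ell_v]^2}{E[f^2]}\gtrsim\frac QL\gtrsim\frac{I(v)}L,$$
which is the theorem.

**The variance of $f$.** When $d_k=i$, the $k$th martingale difference of $f$ equals $\sum_{j\in S_k\setminus\{i\}}\omega_{ij}(k)\gamma_j(v_i-v_j)$. By (2),
$$E[f^2]=\int_0^\infty E\sum_{i\in S(s)}\gamma_i\Big(\sum_{j\in S(s)\setminus\{i\}}\omega_{ij}(1+N_{ij}(s))\,\gamma_j(v_i-v_j)\Big)^2ds .$$
Let $\bar\omega_{ij}(s)=\|\omega_{ij}(1+N_{ij}(s))\|_2$, and expand the square. For distinct $i,j,l$, on the event $i,j,l\in S(s)$, both $N_{ij}(s)$ and $N_{il}(s)$ equal the number of arrivals among the other $m-3$ alternatives. That number is independent of the event and never exceeds $N_{ij}(s)$ or $N_{il}(s)$. By monotonicity and Cauchy-Schwarz,
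$$E\big[\mathbf 1_{i,j,l\in S(s)}\,\omega_{ij}(1+N_{ij}(s))\,\omega_{il}(1+N_{il}(s))\big]\le e^{-(\gamma_i+\gamma_j+\gamma_l)s}\,\bar\omega_{ij}(s)\,\bar\omega_{il}(s).$$
Therefore
$$E[f^2]\le\sum_{i<j}\Delta_{ij}\int_0^\infty ae^{-as}\bar\omega_{ij}(s)^2ds+\sum_i\gamma_i\int_0^\infty\Psi_i(s)^2ds,\tag{7}$$
where
$$\Psi_i(s)=\sum_{j\ne i}\gamma_j|v_i-v_j|\,e^{-(\gamma_j+\gamma_i/2)s}\,\bar\omega_{ij}(s).$$
For $\theta\in[\frac12,1]$ we have $e^{-(t-u_t)-\theta u_t}\le e^{-\theta t}$. So Lemma 2 and the triangle inequality give
$$e^{-\theta as}\,\bar\omega_{ij}(s)\lesssim\sum_{t\le t_0}\frac{e^{-\theta t}}{a\,\beta(t)}\,e^{-|as-u_t|/4}.\tag{8}$$

**The first sum in (7).** Take $\theta=\frac12$ in (8). By the triangle inequality, Cauchy-Schwarz, and $\sum_{t\le t_0}1/\beta(t)\le2$,
$$\int_0^\infty ae^{-as}\bar\omega_{ij}(s)^2ds\lesssim\Big(\sum_{t\le t_0}\frac{e^{-t/2}}{a\,\beta(t)}\Big)^2\le2\sum_{t\le t_0}\frac{e^{-t}}{a^2\beta(t)}.$$
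So the first sum is $\lesssim Q$.

**The second sum in (7).** Fix $i$. Below, $a$, $\beta$, $t_0$ and $u_t$ refer to the pair $\{i,j\}$. For $j\ne i$ and $t\le t_0$, let
$$\xi_{jt}=\frac{\gamma_j(v_i-v_j)^2e^{-t}}{a^2\beta(t)},\qquad\nu_{jt}=\frac{\gamma_je^{-\gamma_jt/a}}{a^2\beta(t)}.$$
Take $\theta=(1+\gamma_j/a)/2$ in (8), so that $\theta a=\gamma_j+\gamma_i/2$. Since $ae^{-|as-u|/4}\lesssim P_{1/a}(s-u/a)$,
$$\Psi_i(s)\lesssim\sum_{j,t}\sqrt{\xi_{jt}\nu_{jt}}\;P_{1/a}(s-u_t/a).\tag{9}$$

Let $\nu$ place mass $\nu_{jt}$ at the point $(u_t/a,1/a)$. We claim that (6) applies with $C_\nu\lesssim L$. By (4) and $\gamma_j\le a$,
$$\nu_{jt}\le4e\int_{t/a}^{(t+1)/a}\frac{\gamma_je^{-\gamma_js}}{aB_a(s)}\,ds .$$
Consider an interval $O$ of length $h$. If the point $(u_t/a,1/a)$ lies in $O\times(0,h]$, then $a\ge1/h$. Because $0\le t-u_t\le L$, the range of integration above then lies in one fixed interval $O'\subseteq[0,\infty)$ of length at most $(L+2)h$. For fixed $j$, these ranges do not overlap. Hence
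$$\nu(O\times(0,h])\lesssim\int_{O'}\ \sum_{j\ne i:\ a_{ij}\ge1/h}\frac{\gamma_je^{-\gamma_js}}{a_{ij}B_{a_{ij}}(s)}\,ds .$$
Each denominator is at least $\sum_{l:\gamma_l\le\gamma_i}\gamma_le^{-\gamma_ls}$, so the terms with $\gamma_j\le\gamma_i$ sum to at most 1. Every other term has $\gamma_j\ge1/(2h)$ and is at most $e^{-\gamma_js}/B_{\gamma_j}(s)$. By Lemma 3, the integral is $\lesssim Lh$, which proves the claim.

Now let $\varphi\ge0$ be supported on $[0,\infty)$ with $\|\varphi\|_{L^2(\mathbb R)}=1$. By (9), Cauchy-Schwarz and (6),
$$\Big(\int_0^\infty\Psi_i\,\varphi\,ds\Big)^2\lesssim\Big(\sum_{j,t}\xi_{jt}\Big)\int|(P_y*\varphi)(x)|^2\,d\nu\lesssim L\sum_{j,t}\xi_{jt}.$$
By duality, $\int_0^\infty\Psi_i^2\,ds\lesssim L\sum_{j,t}\xi_{jt}$. Multiplying by $\gamma_i$ and summing over $i$ counts each term of $Q$ twice. So the second sum in (7) is $\lesssim LQ$, and the proof is complete. $\square$

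### A.3 Proof of Theorem 2

For $1\le k<m$, let
$$\Phi_k=\max_{w\in U}\frac{\big(\sum_{p\le k}w(p)\big)^2}{\sum_{p\le k}(k+1-p)\,w(p)^2},$$
with the convention $0/0=0$. We first make Example 3 precise.

**Lemma 4.** *For every $1\le k<m$, we have $\mathrm{Eff}(\mathcal G)\le\Phi_k/H_k$.*

*Proof.* Let $k$ *strong* alternatives have parameter 1, and let $m-k$ *weak* ones have parameter $\epsilon$. Let $v$ be the indicator of the weak ones.

Permutations within the two groups preserve the distribution, the score $\ell_v$, and the range of $\Pi$. They therefore fix $\Pi\ell_v$. Averaging over them annihilates $g^w_{ij}$ when $i$ and $j$ are in the same group. So $\Pi\ell_v$ is the projection of $\ell_v$ onto the space of functions
$$f_w=\sum_{i\text{ weak}}\ \sum_{j\text{ strong}}g^w_{ij},\qquad w\in U.$$

Let $x_p$ and $y_p$ be the numbers of strong and weak indices in $S_p$. Let $\zeta_p=x_p$ if $d_p$ is weak, and $\zeta_p=-\epsilon y_p$ otherwise. The $\zeta_p$ are martingale differences with conditional variances $\epsilon x_py_p$, and
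$$f_w=\sum_{p<m}w(p)\zeta_p,\qquad\ell_v=\sum_{p<m}\zeta_p/Z_p .$$

Keep $m$ fixed and let $\epsilon\to0$. With probability $1-O(\epsilon)$, the strong alternatives fill the first $k$ positions. Also, $Z_p\ge1$ whenever $x_p\ge1$. So the terms of $\ell_v$ with $p>k$ have total variance $O(\epsilon^2)$. For $p\le k$,
$$E[x_py_p]\to(m-k)(k+1-p),\qquad E\Big[\frac{x_py_p}{Z_p}\Big]\to m-k,\qquad E\Big[\frac{x_py_p}{Z_p^2}\Big]\to\frac{m-k}{k+1-p}.$$
Thus $I(v)/\epsilon\to(m-k)H_k$.

Removing the terms with $p>k$ from $\ell_v$ changes the norm of its projection by $O(\epsilon)$. The projection of what remains has squared norm at most
$$\epsilon\,\max_{w\in U}\frac{\big(\sum_{p\le k}w(p)E[x_py_p/Z_p]\big)^2}{\sum_{p\le k}w(p)^2E[x_py_p]}.$$
The maximum is over a fixed subspace of $\mathbb R^k$, and the coefficients in the denominator have positive limits. So the maximum converges to $(m-k)\Phi_k$. Hence $\limsup_{\epsilon\to0}J(v)/I(v)\le\Phi_k/H_k$. $\square$

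For each $k$, choose a maximizer $w^{(k)}\in U$ in the definition of $\Phi_k$, scaled so that
$$\sum_{p\le k}w^{(k)}(p)=\sum_{p\le k}(k+1-p)\,w^{(k)}(p)^2=\Phi_k .$$
For each cut $c\in\{1,\dots,m-1\}$, let $Y_c$ be the matrix with entries $w^{(k)}(p)$, where $c\le k<m$ and $1\le p\le c$. Its rows are restrictions of elements of $U$, so its rank is at most $r$. Its nuclear norm is therefore at most $\sqrt r\,\|Y_c\|_F$.

Hilbert's inequality [10, Chapter IX] states that the matrix $(1/(x+y+1))_{x,y\ge0}$ has operator norm at most $\pi$. Since $k+1-p=(k-c)+(c-p)+1$, we obtain
$$\sum_{k\ge c}\ \sum_{p\le c}\frac{w^{(k)}(p)}{k+1-p}\le\pi\sqrt r\,\|Y_c\|_F .$$
We now sum over $c$. Each pair $p\le k$ belongs to exactly $k+1-p$ cuts. So the left sides sum to $\sum_k\Phi_k$, and also $\sum_c\|Y_c\|_F^2=\sum_k\Phi_k$. By Cauchy-Schwarz,
$$\sum_k\Phi_k\le\pi\sqrt{r(m-1)\sum_k\Phi_k},\qquad\text{that is,}\qquad\sum_{k<m}\Phi_k\le\pi^2r(m-1).$$
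Since $\sum_{k<m}H_k=m(H_m-1)$, some $k$ has $\Phi_k/H_k\le\pi^2r/(H_m-1)$. Lemma 4 completes the proof. $\square$

### A.4 Proof of Theorem 3

Let $\chi_p=(w_1(p),\dots,w_r(p))^T\in\{0,1\}^r$ and $C_k=\sum_{p\le k}\chi_p\chi_p^T$. The product of the nonzero eigenvalues of $C_k$ is, up to sign, a coefficient of its characteristic polynomial. It is therefore an integer between 1 and $(mr)^r$.

For $k'<k$, call the step from $k'$ to $k$ a *jump* if $2C_{k'}-C_k$ is not positive semidefinite. Since $C_k\succeq C_{k'}$, a jump either increases the rank, or preserves the range and at least doubles this product. So a chain of consecutive jumps has fewer than
$$N=(r+1)\big(\lceil r\log_2(mr)\rceil+1\big)$$
steps. We note that $\log(8N)\lesssim\log(2+r\log m)$. If $m<4N$, the theorem follows from $\mathrm{Eff}(\mathcal G)\le1$.

Otherwise let $h=\lfloor m/(4N)\rfloor\ge m/(8N)$. Consider the positions $\lceil m/2\rceil+qh$ for $0\le q\le N$, all of which are less than $m$. Some step between consecutive ones is not a jump. So there is $k\ge m/2$ such that, for all $w\in U$,
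$$\sum_{k-h<p\le k}w(p)^2\le\sum_{p\le k-h}w(p)^2 .$$
Write $\mathcal E(w)=\sum_{p\le k}(k+1-p)w(p)^2$. By Cauchy-Schwarz,
$$\Big(\sum_{k-h<p\le k}w(p)\Big)^2\le h\sum_{p\le k-h}w(p)^2\le\mathcal E(w),$$
and
$$\Big(\sum_{p\le k-h}w(p)\Big)^2\le(H_k-H_h)\,\mathcal E(w)\le\ln(8N)\,\mathcal E(w).$$
Hence $\Phi_k\le2+2\ln(8N)$, while $H_k\ge\ln(m/2)$. Lemma 4 completes the proof. $\square$
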